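# On the uniqueness of stabilizing equilibria in zero-sum stochastic difference games: The nonlinear feedback case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aberkane and Dragan proved that the game-theoretic Riccati equation of a discrete-time system with Markov jumps and multiplicative noise has at most one bounded and stabilizing solution. We ask how far this uniqueness extends when the players use jointly stabilizing nonlinear feedback of linear growth. If the stabilizing solution exists, every equilibrium in uniformly continuous feedback follows the Riccati trajectory. For bounded noise, the same is true when the local Lipschitz constants grow more slowly than every power of the state. Two constructions, both satisfying the existence conditions of Aberkane and Dragan, show the limits of this extension. First, on an open set of scalar games with $\pm1$ noise, a discontinuous piecewise linear full information feedback is an equilibrium from every initial state, and its payoff is not quadratic. Second, for each $\varepsilon>0$ there is a jump game whose smooth equilibria at a given initial state, with gradients $O((1+|x|)^\varepsilon)$, attain every payoff below the Riccati value.

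**Keywords:** Stochastic Riccati equations - stabilizing solution - zero-sum dynamic games - nonlinear feedback - Isaacs equation.

## 1 Introduction

This paper concerns the uniqueness of equilibria of infinite-horizon zero-sum linear quadratic (LQ) stochastic games. When the admissible pairs of strategies form a product set, saddle points are interchangeable and have the same payoff [3]. On an infinite horizon one usually requires the pair to stabilize the system. Interchanging strategies may then destroy admissibility, so another argument is needed.

For linear feedback, the Riccati equation supplies that argument. In continuous time, closed-loop saddle points are characterized by its stabilizing solutions [8, 11]. For time-varying discrete-time systems with jumps and multiplicative noise, Aberkane and Dragan [1] proved, with no sign condition, that there is at most one bounded and stabilizing solution. They deduced that it inherits any period of the coefficients. They also gave existence conditions and used the solution to construct equilibria.

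Nonlinear equilibria are known in nonzero-sum LQ games [2, 9]. In deterministic zero-sum problems, smooth stabilizing solutions of the Hamilton–Jacobi equation are identified through a stable manifold [10]. We know of no earlier result on jointly stabilizing nonlinear memoryless feedback in the setting of [1]. For such feedback, always assumed to have linear growth, we obtain the following.

- **Uniqueness.** Call a feedback regular if it is uniformly continuous, or if the noise is bounded and its local Lipschitz constants are $|x|^{o(1)}$, uniformly in time. If the Riccati equation has a bounded and stabilizing solution, every regular equilibrium follows the Riccati trajectory. No sign condition is needed, and the equilibrium property is used at one initial state only (Theorem 3.2).

- **Non-uniqueness.** On an open set of scalar games with $\pm1$ noise that satisfy the existence conditions of [1], the full information Isaacs equation has a second stabilizing solution. It is $C^1$ and not quadratic. The associated discontinuous feedback is an equilibrium from every initial state. With time-varying feedback there is a continuum of such equilibria, including non-periodic ones (Theorem 4.2). We also give a state-feedback version with jumps, and a game that has such an equilibrium but no regular one.

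- **Sharpness.** The growth $|x|^{o(1)}$ cannot be relaxed to $|x|^\varepsilon$ for any $\varepsilon>0$, even for smooth stationary state feedback. The equilibrium payoffs at a given initial state can then fill a half-line (Theorem 5.1). This requires randomness: in a deterministic game, continuity of a stationary feedback already gives uniqueness.

Section 2 sets up the problem and Section 3 proves the uniqueness result. Sections 4 and 5 contain the constructions. A robustness estimate is proved in the appendix.

**Notations.** We write $[x]_+=\max(x,0)$. For a random vector $Y$, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $\|Y\|=\|Y\|_2$. The letter $C$ denotes constants independent of time. "Stable" means exponentially stable in mean square, uniformly in the initial time and conditionally on the initial mode (ESMS-CI in [1, 4]).

## 2 Problem setting

### 2.1 Model description

Consider the system

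$$x(t+1)=A_0(t,\theta_t)x(t)+B_0(t,\theta_t)u(t)+\sum_{k=1}^r w_k(t)\big(A_k(t,\theta_t)x(t)+B_k(t,\theta_t)u(t)\big),\tag{1}$$

where $x\in\mathbb R^n$ and $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$. The running payoff is

$$q(t,i,x,u)=z^TQ(t,i)z,\qquad z=\begin{pmatrix}x\\u\end{pmatrix},\quad Q=\begin{pmatrix}M&L\\L^T&R\end{pmatrix}=Q^T.$$

The matrices $B_k$, $L$, $R$ are partitioned according to $(u_1,u_2)$. The following assumptions of [1] are in force throughout.

- **H1)** The coefficients are bounded. The process $\theta_t$ is a Markov chain on $\{1,\dots,N\}$ whose transition matrices have no zero column.
- **H2)** The vectors $w(t)$ are independent, with zero mean and identity covariance.
- **H3)** The noise is independent of the chain, and every initial mode has positive probability.

We allow $r=0$, meaning that there is no noise. A process is *adapted* if its value at time $t$ is a function of $\theta_0,\dots,\theta_t,w(0),\dots,w(t-1)$.

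An *initial condition* is a triple $(t_0,i_0,x_0)$, and expectations are taken given $\theta_{t_0}=i_0$. A *trajectory* is an adapted solution $z=(x,u)$ of (1) with $x(t_0)=x_0$ and $\sum_t\|z(t)\|^2<\infty$. A *variation* is a trajectory $\zeta=(e,d)$ with $e(t_0)=0$. Put

$$\mathcal B(z,z')=\sum_{t\ge t_0}\mathbb E\,z(t)^TQ(t,\theta_t)z'(t),\qquad J(z)=\mathcal B(z,z).$$

Player 1 maximizes $J$ and player 2 minimizes it.

### 2.2 The stabilizing solution

Given symmetric matrices $X(t+1,j)$, define $\mathcal M,\mathcal S,\mathcal R$ at $(t,i)$ by

$$q(t,i,x,u)+\mathbb E_{t,i,x,u}\big[x(t+1)^TX(t+1,\theta_{t+1})x(t+1)\big]=x^T\mathcal Mx+2x^T\mathcal Su+u^T\mathcal Ru.$$

Here $\mathbb E_{t,i,x,u}$ refers to one step of (1) from mode $i$, state $x$ and input $u$. The generalized discrete-time Riccati equation (GDTRE) of [1] is

$$X(t,i)=\mathcal M-\mathcal S\mathcal R^{-1}\mathcal S^T.\tag{2}$$

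A bounded solution $X_s$ is *stabilizing* if $\mathcal R^{-1}$ is bounded and the feedback $F_s=-\mathcal R^{-1}\mathcal S^T$ makes (1) stable. By [1, Section 3], there is at most one. Completing squares and summing gives, for every trajectory,

$$J(z)=x_0^TX_s(t_0,i_0)x_0+\sum_{t\ge t_0}\mathbb E\,(u-F_sx)^T\mathcal R\,(u-F_sx).\tag{3}$$

We use the existence conditions of [1, Section 4] in their stronger form.

- **E1)** $R_{22}>0$ and $R_{11}-R_{12}R_{22}^{-1}R_{12}^T<0$ uniformly, and $\check M:=M-L_2R_{22}^{-1}L_2^T\ge0$.
- **E2)** The set $\mathcal A_0^\Sigma$ is not empty. That is, some bounded feedback $u_2=Kx$ makes (1) stable for $u_1=0$, and the resulting Riccati equation of player 1 has a bounded and stabilizing solution with uniformly negative $\mathcal R$.
- **E3)** For some initial distribution, the probabilities $\mathbb P(\theta_t=i)$ are bounded away from zero.
- **E4)** The system with matrices $A_k-B_{k2}R_{22}^{-1}L_2^T$ and output $\check M^{1/2}x$ is stochastically detectable. This holds in particular if it is stable.

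Under E1)–E4), $X_s$ exists and $\mathcal R_{11}<0<\mathcal R_{22}$.

### 2.3 Stabilizing equilibria

**Definition 2.1.** A *stabilizing pair* $\varphi$ consists of Borel feedback laws

$$u_1=\varphi_1(t,\theta_t,x),\qquad u_2=\varphi_2(t,\theta_t,x,u_1),$$

with $|\varphi_1|\le C|x|$ and $|\varphi_2|\le C(|x|+|u_1|)$, whose closed loop satisfies $\|x(t)\|\le C\alpha^{t-t_0}|x_0|$ for some $\alpha<1$ and all initial conditions. It is a *state feedback* if $\varphi_2$ does not depend on $u_1$. It is *stationary* if it does not depend on $t$.

We often omit the arguments $(t,\theta_t)$.

**Definition 2.2.** A stabilizing pair with closed-loop trajectory $\tilde z$ is an *equilibrium* at $(t_0,i_0,x_0)$ if

$$J(z)\le J(\tilde z)\le J(z')\tag{4}$$

for every trajectory $z$ with $u_2=\varphi_2(x,u_1)$ and every trajectory $z'$ with $u_1'=\varphi_1(x')$. It is a *perfect equilibrium* if this holds at every initial condition.

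**Remark 2.1.** This is the jointly stabilizing notion of [1, Section 5.1], with nonlinear laws and all adapted square-summable deviations allowed. Player 2 may also observe $u_1$. Unlike in [1, Section 5.2], player 2 is not required to stabilize the system against every square-summable $u_1$. By (3), under E1)–E4) the linear feedback $F_s$ is a perfect equilibrium.

For a function $V(t,i,x)$, put

$$\mathcal G(x,u_1,u_2)=q(t,i,x,u)+\mathbb E_{t,i,x,u}V(t+1,\theta_{t+1},x(t+1)).$$

**Lemma 2.1.** Let $\varphi$ be a stabilizing pair, and let $V$ be Borel with $|V|\le C|x|^2$. Then $\varphi$ is a perfect equilibrium with payoff $V$ if and only if, for all values of the arguments,

$$\mathcal G(x,u_1,\varphi_2(x,u_1))\le V(t,i,x)\le\mathcal G(x,\varphi_1(x),u_2).\tag{5}$$

*Proof.* For sufficiency, sum (5) along $z$, $\tilde z$ and $z'$. The terminal term $\mathbb EV(t,\theta_t,x(t))$ tends to zero along every trajectory. For necessity, apply (4) to deviations that last one step and then return to $\varphi$. ∎

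The inequalities (5) imply the Isaacs equation $V=\max_{u_1}\inf_{u_2}\mathcal G$. Payoffs of perfect equilibria are therefore the nonlinear counterparts of the stabilizing solution of (2).

## 3 Uniqueness conditions

**Definition 3.1.** A stabilizing pair is *regular* if one of the following holds for $k=1,2$, uniformly in $(t,i)$.

- **R1)** $\varphi_k$ is uniformly continuous.
- **R2)** The noise is uniformly bounded or absent, and for every $\nu>0$ there is $C_\nu$ such that
$$|\varphi_k(\xi)-\varphi_k(\xi')|\le C_\nu(1+|\xi|+|\xi'|)^\nu|\xi-\xi'|.$$
- **R3)** $N=1$, $r=0$, and $\varphi_k$ is uniformly continuous on each ball.

Condition R1) includes the global Lipschitz condition used in [1, Section 5.2].

The proof couples a deviation of player 1 with a deviation of player 2 so that their difference is prescribed. This replaces the interchange of strategies in the classical argument [3].

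Fix a stabilizing pair and an initial condition. Call a variation $\zeta=(e,d)$ *simple* if $d$ is bounded before some time $t_1$ and is generated from $e$ by $\varphi$ from $t_1$ on. Then $\|\zeta(t)\|$ decays exponentially.

Simple variations are dense among all variations in the $\ell^2$ norm. Indeed, given a variation, take $t_1$ large, truncate its finitely many earlier inputs at a high level, and switch to $\varphi$ at $t_1$. The new tail has norm at most $C\|e(t_1)\|$.

For a simple variation and $0<\epsilon\le1$, let $z^\epsilon=(x^\epsilon,u^\epsilon)$ solve (1) from $x_0$ with

$$u_1^\epsilon=\varphi_1(x^\epsilon+\epsilon e)-\epsilon d_1,\qquad u_2^\epsilon=\varphi_2(x^\epsilon,u_1^\epsilon).\tag{6}$$

**Lemma 3.1.** If $\varphi$ is regular, there is $\epsilon_0>0$ such that:

a) $\|z^\epsilon(t)\|$ is bounded for $t\ge t_0$ and $\epsilon\le\epsilon_0$;

b) $\|x^\epsilon(t)\|\to0$ as $t\to\infty$, for each $\epsilon\le\epsilon_0$;

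c) $\|z^\epsilon(t)-\tilde z(t)\|\to0$ as $\epsilon\to0$, for each $t$.

The proof is given in Appendix A.

**Theorem 3.2.** Let $\varphi$ be a regular stabilizing pair.

i) If $\varphi$ is an equilibrium at $(t_0,i_0,x_0)$, then $\mathcal B(\tilde z,\zeta)=0$ for every variation $\zeta$.

ii) If in addition (2) has a bounded and stabilizing solution, then $\tilde u(t)=F_s(t,\theta_t)\tilde x(t)$ almost surely for all $t\ge t_0$, and $J(\tilde z)=x_0^TX_s(t_0,i_0)x_0$.

iii) If $\varphi$ is a perfect equilibrium, its payoff is a quadratic form $x^TX(t,i)x$. The sequence $X$ is bounded and solves (2) with the Moore–Penrose inverse of $\mathcal R$. If $\mathcal R$ has a bounded inverse, $X$ is the stabilizing solution.

*Proof.* i) By density we may assume that $\zeta$ is simple. By (6), player 2 obeys $\varphi_2$ along $z^\epsilon$. The process $z^\epsilon+\epsilon\zeta$ also solves (1) from $x_0$, and along it player 1 obeys $\varphi_1$.

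Follow each of these two processes until a time $\tau$, and let both players use $\varphi$ from then on. This produces trajectories $z$ and $z'$ to which (4) applies. The inequality $J(z')-J(z)\ge0$ gives

$$\sum_{t=t_0}^{\tau-1}\mathbb E\big[2\epsilon\,(z^\epsilon)^TQ\zeta+\epsilon^2\zeta^TQ\zeta\big]\ge-C\big(\|x^\epsilon(\tau)\|^2+\|e(\tau)\|^2\big).$$

By Lemma 3.1 b), the right side tends to zero as $\tau\to\infty$. Take this limit, divide by $2\epsilon$, and let $\epsilon\to0$. Since $\sum_t\|\zeta(t)\|<\infty$, parts a) and c) and dominated convergence yield $\mathcal B(\tilde z,\zeta)\ge0$. By density this holds for all variations. Replacing $\zeta$ by $-\zeta$ gives equality.

ii) Put $\tilde v=\tilde u-F_s\tilde x$. Polarization of (3) gives

$$\mathcal B(\tilde z,\zeta)=\sum_t\mathbb E\,\tilde v^T\mathcal R\,(d-F_se).$$

Fix $s\ge t_0$. Choose $d-F_se=\mathcal R\tilde v$ at time $s$ and $d=F_se$ at all other times. This defines a variation, because $F_s$ is stabilizing. Part i) gives $\mathcal R\tilde v(s)=0$, so $\tilde v(s)=0$. The payoff follows from (3).

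iii) Fix $(t,i)$, and let $z^1,\dots,z^n$ be the closed-loop trajectories from the coordinate vectors. Let $\tilde z$ be the one from $x$, and put $\hat z=\sum_jx_jz^j$. Since $\tilde z-\hat z$ is a variation, part i) gives

$$J(\tilde z)-J(\hat z)=\mathcal B(\tilde z+\hat z,\tilde z-\hat z)=0.$$

The payoff is therefore the quadratic form with bounded matrix $X(t,i)=(\mathcal B(z^j,z^k))_{j,k}$. In particular $\mathcal G$ is quadratic.

Let $\tilde u$ be the closed-loop input at $(t,i,x)$. For a vector $d$, put

$$u^\epsilon=\big(\tilde u_1-\epsilon d_1,\ \varphi_2(x,\tilde u_1-\epsilon d_1)\big).$$

By (5), $\mathcal G(x,u^\epsilon+\epsilon d)\ge\mathcal G(x,u^\epsilon)$. Since $u^\epsilon\to\tilde u$ and $d$ is arbitrary, $\nabla_u\mathcal G(x,\tilde u)=0$, that is, $\mathcal R\tilde u=-\mathcal S^Tx$. Substituting this in $x^TXx=\mathcal G(x,\tilde u)$ gives the equation. If $\mathcal R^{-1}$ is bounded, the closed loop of $\varphi$ is that of $-\mathcal R^{-1}\mathcal S^T$, so $X$ is stabilizing. ∎

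## 4 Non-uniqueness of perfect equilibria

### 4.1 Preliminary remarks

**Remark 4.1.** Suppose that $q=|u_2|^2-|u_1|^2$ and that (1) is stable for $u=0$. Then E1), E2) and E4) hold, with $K=0$, and $X_s=0$, $F_s=0$. In the Riccati equilibrium both players use the zero input.

We look for payoffs that are quadratic on each half-line. Functions of this form are familiar from LQ problems with cone constraints [6, 12], but here the inputs are unconstrained. The next lemma shows how noise can give player 2 two distinct optimal moves.

**Lemma 4.1.** Let $c_1>0>c_2$ and $\max(c_1^2,c_2^2)<\kappa<c_1^2+c_2^2$. Put $\sigma_j=(\kappa-c_j^2)^{1/2}$. For all real $s_1,s_2$,

$$\min_v\Big\{v^2-\frac1\kappa\sum_{j=1}^2[s_j+c_jv]_+^2\Big\}=-\max_j\frac{[s_j]_+^2}{\sigma_j^2}.$$

For any maximizing index $j$, the minimum is attained at $v=c_j[s_j]_+/\sigma_j^2$.

*Proof.* Let $f$ be the function in braces, and let $f_j(v)=v^2-\kappa^{-1}[s_j+c_jv]_+^2$. Each $f_j$ is $C^1$ and strictly convex. Its critical point is $c_j[s_j]_+/\sigma_j^2$, and its minimum is $-[s_j]_+^2/\sigma_j^2$.

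We have $f\le\min(f_1,f_2)$, with equality outside the open interval on which both $s_j+c_jv$ are positive. This interval is bounded because $c_1c_2<0$. If it is not empty, $f$ is concave on it, and so is at least its smaller endpoint value. Hence $\min f=\min_j\min f_j$, and both assertions follow. ∎

### 4.2 The full information feedback case

Consider time-invariant games with $n=m_1=m_2=N=r=1$ and $w(t)=\pm1$ with equal probabilities. Their coefficients form the space $\mathbb R^{12}$. Our reference game is

$$x(t+1)=\begin{cases}\frac35x+3u_1+7u_2,&w(t)=1,\\[2pt] \frac35x-5u_2,&w(t)=-1,\end{cases}\qquad q=u_2^2-u_1^2.\tag{7}$$

**Theorem 4.2.** Let $I=[2/57,\,4/99]$. The game (7), and every game in some nonempty open subset of $\mathbb R^{12}$, satisfies E1)–E4) and has the following properties.

i) There is a stationary piecewise linear perfect equilibrium with payoff $X_sx^2-\ell[x]_+^2$ for some $\ell\in I$.

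ii) For every $\ell_0\in I$ there is a piecewise linear perfect equilibrium with payoff $X_sx^2-\ell_t[x]_+^2$ at time $t\ge0$, where $\ell_t\in I$. If $\ell_0$ is close to an endpoint of $I$, the sequence $(\ell_t)$ is not periodic.

*Proof.* **Step 1: normal form.** For (7), the right side of (2) has derivative $9/25$ at $X=0$. By the implicit function theorem, every nearby game has a constant solution $X_s$ near zero, depending continuously on the coefficients. It is stabilizing, and $\mathcal R$ is near $\mathrm{diag}(-1,1)$.

The same argument with $u_2=0$ gives E2). Condition E4) holds because stability is an open property, and E3) is trivial. Restricting to $\check M>0$ leaves a nonempty open set on which E1) holds as well.

As in [1, Section 4.1], a triangular factorization of $\mathcal R$ gives variables

$$v_1=V_{11}(u_1-F_{s,1}x),\qquad v_2=V_{21}(u_1-F_{s,1}x)+V_{22}(u_2-F_{s,2}x),$$

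with $V_{11},V_{22}>0$, such that

$$q+X_s\,\mathbb E\,x(t+1)^2=X_sx^2+v_2^2-v_1^2.$$

This substitution preserves the form of the strategies in Definition 2.1. The two equally likely next states become

$$a_jx+b_jv_1+c_jv_2,\qquad j=1,2.$$

The triples $(a_j,b_j,c_j)$ are close to $(\frac35,3,7)$ and $(\frac35,0,-5)$. In particular $0<a_j<1$.

**Step 2: one step of the Isaacs equation.** Let the payoff at time $t+1$ be $X_sx^2-\ell[x]_+^2$ with $\ell\in I$. Then $\kappa=2/\ell\in[99/2,57]$, so Lemma 4.1 applies to all games near (7). With $s_j=a_jx+b_jv_1$, it gives

$$\min_{v_2}\mathcal G=X_sx^2-g_x(v_1),\qquad g_x(v_1)=v_1^2+\max_j\frac{[s_j]_+^2}{\sigma_j^2}.$$

Player 2 uses the minimizer from Lemma 4.1, **choosing $j=2$ in case of a tie**.

For $x\le0$, the nonnegative function $g_x$ vanishes at $v_1=0$. For $x>0$ it suffices, by homogeneity, to take $x=1$. Define $\bar v$ and $\bar s$ by the tie condition

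$$\frac{a_1+b_1\bar v}{\sigma_1}=\frac{a_2+b_2\bar v}{\sigma_2}=\bar s,$$

and put $\Phi(\ell)=\bar v^2+\bar s^2$. We claim that, for all $\ell\in I$,

$$\bar s>0,\qquad \bar v+\frac{b_2\bar s}{\sigma_2}<0<\bar v+\frac{b_1\bar s}{\sigma_1},\qquad \frac{\kappa\bar s}{\sigma_2}<\frac54,\tag{8}$$

and that

$$\Phi(2/57)<2/57,\qquad\Phi(4/99)>4/99.\tag{9}$$

By continuity and compactness of $I$, it is enough to check this for (7). There $\sigma_2^2-\sigma_1^2=24$, and $\varrho=\sigma_1/\sigma_2$ ranges over $[1/7,1/2]$. Direct calculation gives

$$\bar s=\frac3{5\sigma_2},\qquad \bar v=-\frac{1-\varrho}5,\qquad \bar v+\frac{3\bar s}{\sigma_1}=\frac{(1-\varrho)(3-5\varrho)}{40\varrho},$$

$$\frac{\kappa\bar s}{\sigma_2}=\frac{3\kappa}{5(\kappa-25)}<\frac{49}{40},\qquad \Phi=\frac{(1-\varrho)(11-5\varrho)}{200}.$$

This proves (8). It also gives $\Phi(2/57)=17/800$ and $\Phi(4/99)=54/1225$, which proves (9).

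The function $g_1$ is convex. By (8), its left derivative at $\bar v$ is negative and its right derivative is positive. Thus $v_1=\bar v[x]_+$ minimizes $g_x$ for every $x$. With this strategy for player 1, the inequalities (5) hold at time $t$ with

$$V(t,x)=X_sx^2-\Phi(\ell)[x]_+^2.$$

**Step 3: stability.** Use these strategies with an arbitrary sequence of parameters in $I$. They have uniform linear growth.

A state $x\le0$ moves to $a_jx\le0$. At a state $x>0$ there is a tie, so $v_2=c_2\bar sx/\sigma_2$. The two next states are then

$$\bar s\Big(\sigma_1+\frac{c_1c_2}{\sigma_2}\Big)x\qquad\text{and}\qquad\frac{\kappa\bar s}{\sigma_2}\,x.$$

The first is negative, since $\sigma_1<|c_2|$ and $\sigma_2<c_1$. The second lies in $(0,\frac54x)$ by (8). Hence $Y_t^\pm=\mathbb E[\pm x(t)]_+^2$ satisfy

$$Y^+_{t+1}\le\tfrac{25}{32}Y_t^+,\qquad Y^-_{t+1}\le\max_ja_j^2\;Y_t^-+CY_t^+.$$

The pair is therefore stabilizing.

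**Step 4: conclusion.** By Lemma 2.1, every sequence in $I$ with $\ell_t=\Phi(\ell_{t+1})$ gives a perfect equilibrium. By (9) and the intermediate value theorem, $\Phi$ has a fixed point in $I$, which proves i). For the same reason $\Phi(I)\supset I$, so such a sequence starts from every $\ell_0\in I$.

Finally, $\Phi(\ell)=\min g_1$ is nondecreasing in $\ell$, so a periodic sequence must be constant. By (9), there is no fixed point near either endpoint of $I$. ∎

**Example 4.1.** For (7), $\ell=1/25$ is a fixed point. With $s=\frac35x+3u_1$, the stationary equilibrium is

$$\varphi_1(x)=-\tfrac4{25}[x]_+,\qquad \varphi_2(x,u_1)=\begin{cases}7s,&s>\frac3{25}[x]_+,\\[2pt]-\frac3{25}[x]_+,&\text{otherwise.}\end{cases}$$

Its payoff is $-[x]_+^2/25$, whereas the Riccati payoff is zero.

At $x=1$ and $u_1=-4/25$, player 2 is indifferent between two moves. The move $-3/25$ leads to the states $-18/25$ or $6/5$. The move $21/25$ leads to $6$ or $-18/5$. The first move is played, but any reduction of the effort of player 1 triggers the second branch. Thus the closed loop is stable but not robustly so. This possibility is known for discontinuous feedback in predictive control [5].

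Discontinuous feedback can also create a perfect equilibrium where no regular one exists.

**Corollary 4.3.** There is a scalar game satisfying E1), E3) and E4), with constant coefficients for $t\ge1$, which has a piecewise linear perfect equilibrium but no regular perfect equilibrium.

*Proof.* For $t\ge1$, take the dynamics (7) and

$$q=u_2^2-u_1^2+\tfrac1{100}\big(x^2-\mathbb E_{t,1,x,u}\,x(t+1)^2\big).$$

At time $0$, take $x(1)=w(0)u_1$ and $q=u_2^2-\gamma^2u_1^2$, with $0<\gamma<1/10$.

For $t\ge1$ we have $M=16/2500$, $L_2=-3/500$, $R_{22}=63/100$ and $R_{11}<0$, which gives E1). The auxiliary system has multipliers $\frac35+\frac7{105}$ and $\frac35-\frac5{105}$, which gives E4). Condition E3) is trivial.

The added term telescopes. So, from time $1$ on, Example 4.1 is a perfect equilibrium with payoff $x^2/100-[x]_+^2/25$. At time $0$ this gives $\mathcal G=u_2^2-(\gamma^2+\frac1{100})u_1^2$, and $u(0)=0$ completes the equilibrium.

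On the other hand, (2) has the bounded and stabilizing solution $X_s(0)=0$, $X_s(t)=1/100$ for $t\ge1$. By Theorem 3.2 ii), a regular perfect equilibrium would have, at time $0$, payoff zero and $\mathcal G=u_2^2+(\frac1{100}-\gamma^2)u_1^2$. This violates (5) for $u_1\ne0$. ∎

### 4.3 The full state-feedback case

Jumps can replace both the noise and the observation of $u_1$.

**Corollary 4.4.** There is a time-invariant game with $n=2$, $N=3$, $r=0$ which satisfies E1)–E4) and has a stationary piecewise linear state-feedback perfect equilibrium with a non-quadratic payoff.

*Proof.* Take $q=u_2^2-u_1^2$. In mode $j\in\{1,2\}$, let

$$x(t+1)=\big(\tfrac35x_j+3u_1,\ \tfrac35x_j\big),$$

and move to mode 3. In mode 3, let $x(t+1)=(x_1+7u_2,\ x_2-5u_2)$, and move to mode 1 or 2 with equal probabilities. The chain has the invariant distribution $(\frac14,\frac14,\frac12)$, and the uncontrolled system is stable. So E1)–E4) hold by Remark 4.1.

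In mode $j\le2$, play $u=(-\frac4{25}[x_j]_+,0)$. In mode 3, play $u_1=0$, and let $u_2$ be the minimizer of Lemma 4.1 for $\kappa=50$, $(c_1,c_2)=(7,-5)$ and $s=x$, with ties resolved in favour of index 2. Step 2 of the proof of Theorem 4.2 shows that (5) holds with

$$V(j,x)=-\tfrac1{25}[x_j]_+^2\quad(j\le2),\qquad V(3,x)=-\max\big([x_1]_+^2,\tfrac1{25}[x_2]_+^2\big).$$

At successive visits to modes 1 and 2, the active coordinate follows the closed loop of Example 4.1. Together with linear growth, this gives stability, and Lemma 2.1 applies. ∎

## 5 Sharpness of the growth condition

We now show that the exponent in R2) cannot be fixed at any positive value.

**Theorem 5.1.** For every $\varepsilon>0$ there are a time-invariant game with $n=4$, $m_1=m_2=1$, $N=2$, $r=0$ and a state $x_0$ with the following properties. The game satisfies E1)–E4) and has $X_s=0$. For every $\lambda\ge0$ it has a stationary $C^\infty$ stabilizing state feedback such that:

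i) $|\nabla\varphi_k(i,x)|\le C(1+|x|)^\varepsilon$ for $k=1,2$;

ii) $\varphi$ is an equilibrium at $(0,1,x_0)$ with payoff $-\lambda^2$, and at $(0,2,x_0)$ with payoff $0$.

In the construction, the state keeps a record of the first move of player 1. If that move differs from $\lambda$, player 2 eventually switches on a destabilizing feedback, which player 1 must pay to cancel.

*Proof.* **Step 1: the game.** Put $\nu=\varepsilon/2$ and $\rho=2^{1/(2+\nu)}$. Then

$$\rho^2/2=\rho^{-\nu},\qquad 1<\rho<\sqrt2<\rho^{1+\nu}.$$

Choose $K>\sqrt2$ and $\Lambda>1$ with $K\Lambda<\rho^{1+\nu}$. A constant $b>0$, depending only on $\rho$ and $K$, is fixed in Step 4.

The modes are independent and uniformly distributed on $\{1,2\}$. Take $q=u_2^2-u_1^2$, $x_0=(1,0,0,0)$ and

$$x(t+1)=\begin{cases}(0,\ x_1,\ u_1,\ 0),&\theta_t=1,\\ (0,\ \rho x_2,\ \rho x_3,\ bu_1+u_2),&\theta_t=2.\end{cases}$$

Without inputs, $x_1$ vanishes after one step, and the next visit to mode 1 sends the state to zero. Since $\rho^2/2<1$, this system is stable. Hence E1)–E4) hold and $X_s=0$, by Remark 4.1.

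**Step 2: the strategies.** Choose smooth functions as follows:

- $\chi_0:\mathbb R\to[0,1]$ vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$;
- $\chi:\mathbb R\to[0,1]$ vanishes on $[-\rho^{-\nu},\rho^{-\nu}]$ and equals $1$ outside $(-1,1)$;
- $\psi$ is the identity on $[-1,1]$, satisfies $|\psi|\le\Lambda$ and $|\psi'|\le1$, and $\psi'$ has compact support.

Put $D=2(1+\lambda)$ and $G=D/(1-K\Lambda\rho^{-1-\nu})$. Define $f(x)=0$ for $x_2\le\frac12$, and otherwise

$$f(x)=\chi_0(x_2)\,\chi\Big(x_2^\nu\Big(\frac{x_3}{x_2}-\lambda\Big)\Big)\,Gx_2^{1+\nu}\,\psi\Big(\frac{Kx_4+Dx_2}{Gx_2^{1+\nu}}\Big).$$

Let $\varphi=(\lambda x_1,0)$ in mode 1 and $\varphi=(-f/b,f)$ in mode 2.

The function $f$ is smooth, and $|f|\le|Kx_4+Dx_2|$. For $x_2\ge\frac12$, the product of the two cut-off factors has gradient $O(x_2^{\nu-1})$, because $x_3/x_2$ is bounded wherever $\chi'\ne0$. The remaining factor has size $O(x_2^{1+\nu})$ and gradient $O(x_2^\nu)$. This proves i).

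In closed loop, the next state is $(0,x_1,\lambda x_1,0)$ in mode 1 and $(0,\rho x_2,\rho x_3,0)$ in mode 2. As in Step 1, the pair is stabilizing.

**Step 3: the second initial mode, and deviations of player 2.** If $\theta_0=2$, then along every trajectory $x_2\equiv0$, and $x_1(t)=0$ for $t\ge1$. Both strategies vanish along every trajectory, so (4) holds with payoff zero.

Now let $\theta_0=1$. For $t\ge1$, let $E_t=\{\theta_1=\dots=\theta_t=2\}$, an event of probability $2^{-t}$. Outside $E_t$, both strategies vanish at time $t$ along every trajectory. On $E_t$,

$$x_2(t)=\rho^{t-1},\qquad x_3(t)=\rho^{t-1}u_1(0).$$

If player 1 obeys $\varphi_1$, then $u_1(0)=\lambda$, and $f=0$ afterwards whatever player 2 does. Hence $J=-\lambda^2+\sum_t\mathbb Eu_2(t)^2$. This identifies the closed-loop payoff and proves the right inequality in (4).

**Step 4: deviations of player 1.** Consider a trajectory on which player 2 obeys $\varphi_2$, and write $u_1(0)=\lambda+\delta$. For $t\ge1$ the inputs $u_1(t)$ and $u_2(t)$ are constant on $E_t$. Call their values $a_t$ and $c_t$, and set $a_0=c_0=0$. With $|a|_*^2=\sum_{t\ge1}2^{-t}a_t^2$, both $|a|_*$ and $|c|_*$ are finite, and

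$$J\le-(\lambda+\delta)^2+|c|_*^2-|a|_*^2.\tag{10}$$

If $\delta=0$, then $c=0$ and $J\le-\lambda^2$.

Suppose $\delta\ne0$, and let $S$ be the first $t\ge1$ with $|\delta|\rho^{\nu t}>1$. The numbers $h_t=\chi(\delta\rho^{\nu(t-1)})$ vanish for $t<S$ and equal $1$ for $t>S$.

Put $m_t=G\rho^{(1+\nu)(t-1)}$. Since $|c_{t-1}|\le\Lambda m_{t-1}$, the choice of $G$ gives $|Kc_{t-1}+D\rho^{t-1}|\le m_t$. On $E_t$ we also have $x_4(t)=c_{t-1}+ba_{t-1}$. The properties of $\psi$ therefore give

$$c_t=h_t\big(Kc_{t-1}+D\rho^{t-1}+\eta_t\big),\qquad|\eta_t|\le Kb|a_{t-1}|.\tag{11}$$

In particular $|\eta|_*\le Kb|a|_*$.

Because $|c|_*<\infty$ and $K>\sqrt2$, we have $K^{-t}c_t\to0$. Solving (11) backwards yields

$$c_t=-\frac{D\rho^t}{K-\rho}-\sum_{j\ge1}K^{-j}\eta_{t+j},\qquad t\ge S.\tag{12}$$

On the other hand, $c_{S-1}=0$, so (11) gives $c_S\ge-|\eta_S|$. Comparing this with (12),

$$\frac{D\rho^S}{K-\rho}\le\sum_{j\ge0}K^{-j}|\eta_{S+j}|\le\frac{2^{S/2}|\eta|_*}{1-\sqrt2/K}.$$

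Thus $D(\rho/\sqrt2)^S\le k_1b|a|_*$, where $k_1$ depends only on $\rho$ and $K$.

Since $c_t=0$ for $t<S$, (12) and the triangle inequality now give

$$|c|_*\le\frac{D(\rho/\sqrt2)^S}{(K-\rho)\sqrt{1-\rho^2/2}}+\sum_{j\ge1}\Big(\frac{\sqrt2}K\Big)^j|\eta|_*\le k_2b|a|_*,$$

where $k_2$ also depends only on $\rho$ and $K$. Fix $b$ so that $(k_1^2+k_2^2)b^2\le1$. Then

$$|a|_*^2-|c|_*^2\ge D^2(\rho^2/2)^S=D^2\rho^{-\nu S}\ge\tfrac12D^2\min(|\delta|,1).$$

The last step uses the minimality of $S$ and $\rho^{-\nu}>\frac12$. Finally,

$$\lambda^2-(\lambda+\delta)^2\le\min(2\lambda|\delta|,\lambda^2)\le(1+\lambda)^2\min(|\delta|,1).$$

By (10) and the choice of $D$, we obtain $J\le-\lambda^2$. This is the left inequality in (4). ∎

**Remark 5.1.** Take the direct sum of this game and its copy with the players exchanged, driven by the same chain. In the resulting game, every real number is the payoff of a smooth stationary equilibrium at one fixed initial condition. By R3) and Theorem 3.2, this is impossible in a deterministic game satisfying E1)–E4).

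**Remark 5.2.** The equilibria of Section 4 are perfect but discontinuous. Those of Theorem 5.1 are smooth, but the equilibrium property is proved only at $x_0$. We do not know whether a continuous perfect equilibrium that is not regular can have a non-quadratic payoff.

## Appendix A. Proof of Lemma 3.1

The lemma is a mean-square form of the robustness of asymptotic stability under continuity. See [7] for the deterministic theory.

Each of R1)–R3) implies continuity, so $z^\epsilon(t)\to\tilde z(t)$ pointwise. By induction on $t$, linear growth provides a square-integrable bound independent of $\epsilon$. This proves c).

Put $p=2$ in cases R1) and R3). In case R2), bounded noise and linear growth give $|\zeta(t)|\le C^{t-t_0+1}$ almost surely. Hence

$$\mathbb E|\zeta(t)|^p\le C^{(p-2)(t-t_0+1)}\,\mathbb E|\zeta(t)|^2,$$

and we fix $p>2$ so close to $2$ that $\|\zeta(t)\|_p\to0$.

Choose $T$ so that the closed loop of $\varphi$ contracts $\|\cdot\|$ by a factor $\frac12$ in $T$ steps. By the Markov property, this also holds from adapted random initial states. Given $t$, let $\bar x$ follow that closed loop from $\bar x(t)=x^\epsilon(t)$. Put

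$$\Delta_t=\epsilon\sum_{s=t}^{t+T-1}|\zeta(s)|,\qquad R_0=1+|x_0|.$$

We claim that there is a nondecreasing function $\omega$, with $\omega(0+)=0$ and independent of $t$ and $\epsilon$, such that

$$\|x^\epsilon(t+T)-\bar x(t+T)\|\le\omega(\|\Delta_t\|_p)\tag{13}$$

whenever $\|x^\epsilon(t)\|\le R_0$ and $\|\Delta_t\|_p\le1$.

*Case R1).* For every $\eta>0$ there is $C_\eta$ with $|\varphi_k(\xi)-\varphi_k(\xi')|\le\eta+C_\eta|\xi-\xi'|$. So the feedback laws act uniformly continuously on square-integrable random vectors. One step of (1) is a bounded linear map on adapted square-integrable vectors. Composing $T$ steps gives (13).

*Case R2).* During the $T$ steps, all arguments of $\varphi$ are bounded pointwise by $CY$, where $Y=1+|x^\epsilon(t)|+\Delta_t$. Each step uses two feedback laws. Applying R2) with $2T\nu=1-2/p$ gives

$$|x^\epsilon(t+T)-\bar x(t+T)|\le CY^{1-2/p}\Delta_t.$$

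By Hölder's inequality, the norm of the right side is at most $C(R_0+2)^{1-2/p}\|\Delta_t\|_p$.

*Case R3).* All vectors are deterministic, and by linear growth they stay in a fixed ball during the $T$ steps. Uniform continuity on that ball gives (13).

Under the same conditions, (13) yields

$$\|x^\epsilon(t+T)\|\le\tfrac12\|x^\epsilon(t)\|+\omega(\|\Delta_t\|_p).$$

Choose $\epsilon_0$ so that $\|\Delta_t\|_p\le1$ and $\omega(\|\Delta_t\|_p)\le R_0/2$ for all $t$ and all $\epsilon\le\epsilon_0$. By induction, $\|x^\epsilon(t_0+kT)\|\le R_0$ for every $k$. Since $\|\Delta_t\|_p\to0$, this sequence also tends to zero. Linear growth controls the inputs and the intermediate times, which proves a) and b). ∎
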